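# Identification with Data Missing Not at Random When the Instrument Interacts with the Outcome

Claude

*Autonomous unpublished manuscript*

*Abstract:* An instrumental variable (IV) for nonresponse is known to identify the full data law when the instrument and the outcome do not interact in a logistic response model. We show that, for an outcome with connected support, this restriction can be removed. We allow an interaction that is a sum of $k$ products of unknown continuous functions. Then $2k+2$ instrument values suffice outside a closed null set of instrument factors, and $2k+1$ do not. With more than $9^k$ values there are no exceptional factors. For a continuous instrument, no bound on $k$ is needed: under the logit and four other standard links, the law is identified if and only if the instrument affects response at a dense set of outcome values. This condition involves only the observed data law. We also give a strongly consistent estimator of the outcome mean.

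*Key words and phrases:* Identification, Instrumental variable, Interaction, Missing not at random.

## 1. Introduction

People often withhold an income or a test result for reasons related to its value. Adjustment for observed covariates then fails to remove selection bias, and the outcome is missing not at random (MNAR). One remedy uses a shadow variable, which predicts the outcome but does not otherwise affect response (Miao and Tchetgen Tchetgen, 2016). Another, going back to Heckman (1979), uses an IV, which affects response but is independent of the outcome. Without further restrictions, an IV generally yields only bounds (Manski, 2003).

Sun et al. (2018, Result 3.1 of the arXiv version) showed that an IV model is identified exactly when no ratio of two candidate response probabilities equals the inverse ratio of the candidate outcome densities. This criterion must be checked over all pairs of distinct candidates. They verified it for the separable model $\operatorname{expit}\{q(z)+h(y)\}$, and showed that adding an interaction destroys identification when both variables are binary. Liu et al. (2020) gave parallel results for treatment effects.

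Other work also limits how the instrument can modify selection. Tchetgen Tchetgen and Wirth (2017) assume homogeneous selection bias, and Chernozhukov, Fernández-Val and Luo (2025) assume that a local correlation is free of the instrument. Sun, Miao and Wickramarachchi (2023) assume a ratio condition and a parametric selection bias function. Zhang et al. (2025) exclude a multiplicative interaction with a latent confounder, and Park and Tchetgen Tchetgen (2026) develop nonparametric efficient inference under separable odds. We know of no identification theorem for this problem that allows interactions with unknown factors.

In this paper, we decide the criterion of Sun et al. for such models. We find the sharp number of instrument values for generic instrument factors, and a finite bound for all factors. For a continuous instrument we obtain an observable necessary and sufficient condition. It holds in a model that, on compact supports, is dense among all continuous response mechanisms.

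The proofs start from an observation of Sun et al.: a nonconstant ratio of two densities takes values on both sides of one. We show that a crossing of one produces many solutions of a unit equation in analytic functions. We count these by adapting the method of Bombieri, Mueller and Zannier (2001), Zannier (2004) and Evertse and Zannier (2008). The sharp threshold uses the theorem of Ax (1971), in a dimension count of the kind used by Zilber (2002). Proofs appear in the Supplemental Appendix.

## 2. Notation and Assumptions

The data are independent copies of $(X,Z,R,RY)$, where $X$ denotes covariates, $Z$ the instrument, $Y$ the outcome and $R$ the response indicator. The identification results apply within each level of $X$, so we suppress $X$ until Section 4.

Let $F$ and $Q$ be the laws of $Y$ and $Z$, with supports $\mathcal Y$ and $\mathcal Z$ in Euclidean spaces. Let $\pi(y,z)=P(R=1\mid y,z)$ be the extended propensity score. We assume the following.

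**(IV.1)** Exclusion restriction: $Y$ and $Z$ are independent.

**(C)** Connected outcome: $\mathcal Y$ is connected and has more than one point.

For a known, continuous, strictly increasing distribution function $G$, let $\mathcal M_k(G)$ consist of the laws satisfying (IV.1) with

$$
\pi(y,z)=G\Big\{q(z)+h_0(y)+\sum_{j=1}^k a_j(z)h_j(y)\Big\}. \tag{2.1}
$$

The functions $q,a_j,h_j$ are continuous and otherwise unknown, and $F$ and $Q$ are unrestricted. Put $\mathcal M_\infty(G)=\bigcup_k\mathcal M_k(G)$. We omit $G$ when it is expit. Thus $\mathcal M_0$ is the separable logistic model.

A law is *identified in a model* if no other law in that model has the same observed data law. Since $\pi>0$, the set $\mathcal Y$ is also the support of $Y$ among respondents. Moreover,

$$
\frac{\pi(y,z)}{\pi(y,z')}=\frac{P(dy,R=1\mid z)}{P(dy,R=1\mid z')}.
$$

Hence (C), and any condition on the number of values taken by $\pi(y,\cdot)$, are properties of the observed data law.

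## 3. Identification

Our first result shows that finitely many instrument values can compensate for $k$ interaction terms.

**Result 3.1.** *For every $k\ge0$ there is a closed, Lebesgue null set $\mathcal N_k$ of $(2k+2)\times k$ matrices, empty when $k=0$, with the following property. A law in $\mathcal M_k$ satisfying (C) is identified in $\mathcal M_k$ under either of these conditions.*

*(a) There are $z_1,\dots,z_{2k+2}\in\mathcal Z$ such that $\{a_j(z_i)\}\notin\mathcal N_k$, and $\pi(y,z_1),\dots,\pi(y,z_{2k+2})$ are distinct for all $y$ in a dense subset of $\mathcal Y$.*

*(b) The function $\pi(y,\cdot)$ takes more than $9^k$ values for all $y$ in a dense subset of $\mathcal Y$.*

The conditions concern only the true law; competing laws range over all of $\mathcal M_k$. The set $\mathcal N_k$ does not depend on $F$, $Q$, $q$ or the $h_j$. At $k=0$ both parts ask for two instrument values, as in the known separable case. Example 2 below shows that $2k+2$ is best possible.

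With a continuous instrument, the number of interaction terms need not be known or bounded.

**Result 3.2.** *Let $G$ correspond to the logit, probit, complementary log-log, log-log or Cauchy link. For a law in $\mathcal M_\infty(G)$ satisfying (C), with $\mathcal Z$ path connected, the following are equivalent.*

*(i) The law is identified in $\mathcal M_\infty(G)$.*

*(ii) The function $\pi(y,\cdot)$ is nonconstant for all $y$ in a dense subset of $\mathcal Y$.*

*If $Y$ is integrable, both are equivalent to identification of $E(Y)$.*

On compact supports, the Stone–Weierstrass theorem shows that scores of the form (2.1) uniformly approximate every continuous score with values in $(0,1)$. Within this dense class, relevance of the instrument is all that is required.

When the interaction is present throughout the outcome distribution, neither connectedness nor continuity is needed.

**Result 3.3.** *Let $\mathcal Z=\{z_1,\dots,z_K\}$, drop (C), and enlarge $\mathcal M_k$ by allowing measurable $h_j$. Suppose that the law of*

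$$\operatorname{logit}\pi(Y,z_i)-\operatorname{logit}\pi(Y,z_l)$$

*has no atoms whenever $i\ne l$. The full data law is identified in the enlarged model if $K\ge9^k+2$. It is also identified if $K\ge2k+3$ and the numbers $a_j(z_i)$ are algebraically independent over $\mathbb Q$, as holds for almost every matrix.*

**Example 1.** Sun et al. showed that the model

$$\operatorname{logit}\pi(y,z)=\theta_0+\theta_1z+\theta_2y+\theta_3yz$$

is not identified for binary $Y$ and $Z$. Suppose instead that $\mathcal Y$ is an interval and $(\theta_1,\theta_3)\ne(0,0)$. Then $\pi(y,\cdot)$ is injective for all but at most one $y$. By Result 3.1(b), any ten instrument values identify this law in the whole nonparametric model $\mathcal M_1$. Infinitely many values identify it in $\mathcal M_\infty$.

**Example 2.** Let $K\le2k+1$, and let $a$ be any $K\times k$ matrix such that $[\mathbf 1\ a]$ has full rank. There is a law in $\mathcal M_k$ with $\mathcal Z=\{1,\dots,K\}$, $\mathcal Y=[-1,1]$ and $a_j(i)=a_{ij}$ whose mean is not identified, although its $K$ response probabilities are distinct at every $y$. Thus $2k+2$ cannot be lowered in Result 3.1(a).

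**Example 3.** There is a law in $\mathcal M_k$ with $\mathcal Y=[-1,1]$ whose mean is not identified, although $\pi(y,\cdot)$ takes $(k+1)^2$ values at all but finitely many $y$. Thus an exceptional set is necessary in Result 3.1(a) for every $k\ge1$.

## 4. Estimation

We now restore $X$ and estimate $\phi=E(Y)$. No parametric model is used for the selection bias, the outcome or the instrument. Suppose that $Y\in[0,1]$ has conditional density $f(y\mid x)$, and that $W=(X,Z)$ lies in a compact subset of the open unit cube.

Fix $\bar k\in\{0,1,\dots,\infty\}$. Let $\Theta_m$ consist of the pairs $\theta=(f,\pi)$ such that:

- $\pi$ has the form (2.1) with $k=\min(m,\bar k)$, and all its factors may also depend on $x$;
- $\log f$, $q$, the $a_j$ and the $h_j$ are bounded in absolute value by $m$ and are $m$-Lipschitz on the closed unit cubes.

Define

$$
U(\theta;w,y)=1(W\le w)\Big\{R\,1(Y\le y)-\int_0^y f(s\mid X)\pi(X,s,Z)\,ds\Big\}.
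$$

Write $\mathbb P_n$ for the sample average, and let $D_n(\theta)$ be the Lebesgue $L^2$ norm of $\mathbb P_nU(\theta;\cdot)$ on the unit cube. Let $\hat m$ be the least $m\le n$ with $\min_{\Theta_m}D_n\le n^{-1/5}$, or $n$ if there is none. Let $\hat\theta=(\hat f,\hat\pi)$ minimize $D_n$ over $\Theta_{\hat m}$.

**Proposition 1.** *Suppose that (IV.1) holds given $X$ and that the true pair belongs to some $\Theta_m$. Suppose also that, for almost every $x$, the law given $X=x$ is identified in $\mathcal M_{\bar k}(G)$, for instance by Result 3.1 or 3.2. Then*

$$\hat\phi=\mathbb P_n\int_0^1y\hat f(y\mid X)\,dy\longrightarrow\phi\quad\text{almost surely}.$$

## 5. Conclusion

For outcomes with connected support, IV identification does not require the absence of interaction. Each interaction term costs exactly two more instrument values for generic factors, and a continuous instrument accommodates any finite number of terms.

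Several limits remain. The results do not cover discrete outcomes; for binary $Y$, the model $\mathcal M_1$ is already saturated. The number of values needed for arbitrary factors is only shown to lie between $(k+1)^2+1$ and $9^k+1$. Finally, Proposition 1 gives consistency at each law, and we claim no convergence rate or confidence interval.

# Supplemental Appendix

We use five published results.

**(F1) Curve selection** (Łojasiewicz, 1965). Suppose that $S\subset\mathbb R^n$ is defined near $x_0\in\overline S$ by finitely many real analytic equations and strict inequalities. Then there is a curve $\gamma$, analytic near $0$, with $\gamma(0)=x_0$ and $\gamma(t)\in S$ for all small $t>0$.

**(F2) Common zeros** (Gunning and Rossi, 1965, Chapter II). The common zero set of any family of holomorphic functions on an open subset of $\mathbb C^n$ is locally the zero set of finitely many holomorphic functions.

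**(F3) Ax's theorem** (Ax, 1971). If $g_1,\dots,g_n\in t\mathbb C[[t]]$ are linearly independent over $\mathbb Q$, with $n\ge1$, then $\mathbb C(g_1,\dots,g_n,e^{g_1},\dots,e^{g_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.

**(F4) Bézout's inequality** (Heintz and Schnorr, 1980). The common zero set in $\mathbb C^n$ of any family of polynomials of degree at most three has at most $3^n$ isolated points.

**(F5) O-minimality** (Wilkie, 1996; van den Dries, 1998, Chapters 3–4). If a subset of $\mathbb R^n$ is first-order definable in $(\mathbb R,+,\cdot,<,\exp)$ and has empty interior, then its closure is Lebesgue null.

## Proof of Result 3.1

A tilde marks the components of a competing law, and $h=(h_0,\dots,h_k)$.

**Lemma 1.** *Suppose that two distinct laws in $\mathcal M_k(G)$ have the same observed data law and that (C) holds. Then their supports agree, and $\pi(y,z)=\rho(y)\tilde\pi(y,z)$ for a continuous $\rho$.*

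*For any dense $D\subset\mathcal Y$, there are $y_n\in D$ converging to some $y_*\in\mathcal Y$ with $\rho(y_n)>1=\rho(y_*)$.*

*If $\pi(y,\cdot)$ takes at least $K$ values for every $y\in D$, the sequence can be chosen so that, for some fixed $z_1,\dots,z_K$, the values $\pi(y_n,z_i)$ are distinct for each $n$.*

*Proof.* Equality of the observed laws means that $Q=\tilde Q$ and $\pi\,dF\,dQ=\tilde\pi\,d\tilde F\,dQ$. Both scores are positive. Hence $F$ and $\tilde F$ are mutually absolutely continuous, and $\pi/\tilde\pi=d\tilde F/dF$ almost everywhere. By continuity, $\pi/\tilde\pi$ equals a continuous function $\rho(y)$ on all of $\mathcal Y\times\mathcal Z$.

We have $\int\rho\,dF=1$ and $\rho\not\equiv1$. The relatively open set $\{\rho>1\}$ is therefore neither empty nor all of $\mathcal Y$. By (C) it has a boundary point $y_*$, at which $\rho=1$. Since $D$ is dense in this open set, the required $y_n$ exist.

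For a tuple $\tau=(z_1,\dots,z_K)$ and $c\in\mathbb R^{k+1}$, put

$$
\Delta_\tau(c)=\prod_{i<l}\Big[q(z_i)-q(z_l)+\sum_{j=1}^k\{a_j(z_i)-a_j(z_l)\}c_j\Big].
$$

These polynomials have bounded degree, so finitely many of them span all the others. For each $n$, some $\Delta_\tau$ is nonzero at $h(y_n)$, and hence so is a member of that finite list. Pass to a subsequence on which this member is fixed. ∎

**Lemma 2.** *Let $u_1,\dots,u_K$ be distinct, nonconstant, positive analytic functions on an open interval $I$. Suppose that, up to additive constants depending on $i$,*

$$
\log u_i=\mu_0+\sum_{j=1}^ka_{ij}\mu_j,\qquad
\log(1+u_i)=\nu_0+\sum_{j=1}^k\tilde a_{ij}\nu_j, \tag{S1}
$$

*where the $\mu_j,\nu_j$ are real analytic and the $a_{ij},\tilde a_{ij}$ are real. Then:*

*(i) $K\le9^k$;*

*(ii) $K\le2k+1$ if the $a_{ij}$ are algebraically independent over $\mathbb Q$.*

Part (i) is a version, for real exponents, of the bound $3^r$ of Zannier (2004) and Evertse and Zannier (2008) for groups of rank $r$. Its proof follows their strategy.

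*Proof of (i).* Consider the complex affine spaces

$$\mathcal P=\mu_0'+\operatorname{span}(\mu_1',\dots,\mu_k'),\qquad \mathcal S=\nu_0'+\operatorname{span}(\nu_1',\dots,\nu_k').$$

Let $\mathcal V$ be the set of $(p,s)\in\mathcal P\times\mathcal S$ satisfying

$$
ps'-p's=ps(p-s)\quad\text{on }I. \tag{S2}
$$

Evaluating (S2) at each point of $I$ shows that $\mathcal V$ is defined by polynomials of degree at most three, in a space of dimension at most $2k$.

For $u=u_i$, the pair $p=u'/u$, $s=u'/(1+u)$ belongs to $\mathcal V$. None of $p$, $s$ and $p-s$ vanishes identically, and $u=s/(p-s)$. We thus obtain $K$ distinct points of $\mathcal V$. By (F4), it suffices to show that each is isolated.

Fix one of these points. Choose a nondegenerate compact interval $J\subset I$ on which $ps(p-s)$ has no zero. The same holds for all nearby pairs. For nearby pairs in $\mathcal V$, equation (S2) says that $s/(p-s)$ and $p/(p-s)$ have logarithmic derivatives $p$ and $s$, respectively. Therefore, for $t_1,t_2\in J$,

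$$
\exp\Big(\int_{t_1}^{t_2}p\Big)=\frac{s(t_2)\{p(t_1)-s(t_1)\}}{s(t_1)\{p(t_2)-s(t_2)\}}.
$$

Write this as $e^\ell=g$, where $\ell$ is affine and $g$ is rational on $\mathcal P\times\mathcal S$.

If the point is not isolated, it lies on an irreducible algebraic curve in $\mathcal V$. On the smooth projective model of that curve, $\ell$ and $g$ are meromorphic. The identity $d\ell=dg/g$ holds on an open set, and hence everywhere. Its right side has only simple poles, whereas a pole of $\ell$ would give $d\ell$ a pole of order at least two. So $\ell$ has no poles and is constant.

This holds for all $t_1,t_2\in J$. By analyticity, $p$ is the same function at all points of the curve. The same argument applied to $p/(p-s)$ fixes $s$. The curve is then a point, a contradiction.

*Proof of (ii).* Let $\alpha_i$ and $\beta_i$ be the classes of $\log u_i$ and $\log(1+u_i)$ in the space of real analytic functions modulo constants. For a finite family $T$ in a real vector space, let $r_{\mathbb Q}(T)$ and $r_{\mathbb R}(T)$ be the dimensions of its rational and real spans. Put $\delta(T)=r_{\mathbb Q}(T)-r_{\mathbb R}(T)$. Let $d$ be the transcendence degree of $\mathbb C(u_1,\dots,u_K)$ over $\mathbb C$.

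For a nonempty subfamily $T$ of $(\alpha,\beta)$, choose a rational basis from $T$, and represent its members by functions vanishing at a fixed point of $I$. These functions lie in a real space of dimension $r_{\mathbb R}(T)$, and their exponentials lie in $\mathbb C(u_1,\dots,u_K)$. Thus (F3) gives $r_{\mathbb Q}(T)+1\le r_{\mathbb R}(T)+d$, that is,

$$
\delta(T)\le d-1. \tag{S3}
$$

Now choose $d$ algebraically independent $u_i$. By unique factorization of polynomials, the corresponding $2d$ functions $u_i$ and $1+u_i$ are multiplicatively independent modulo constants. Together with (S1), this gives

$$
r_{\mathbb Q}(\alpha,\beta)\ge2d,\qquad r_{\mathbb Q}(\beta)\ge d,\qquad r_{\mathbb R}(\beta)\le k+1. \tag{S4}
$$

We next claim that, if vectors $w_i=v_0+\sum_ja_{ij}v_j$ in a real vector space are not all equal, then

$$
\delta(w)\ge K-k-1. \tag{S5}
$$

Let $m=K-r_{\mathbb Q}(w)$, and let the rows of an $m\times K$ matrix $N$ be a basis of the rational relations among the $w_i$. Each row of $N[\mathbf1\ a]$ is a relation among $v_0,\dots,v_k$.

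The minors of $N[\mathbf1\ a]$ are rational polynomials in the $a_{ij}$. By algebraic independence, its rank is the largest possible over all real $a$. As $a$ varies, $Na$ ranges over all $m\times k$ matrices. The rank is therefore $\min(m,k+1)$ if $N\mathbf1\ne0$, and $\min(m,k)$ otherwise.

In either case, a rank below $m$ would force $v_1=\dots=v_k=0$, making the $w_i$ equal. So the rank is $m$, and $r_{\mathbb R}(w)\le k+1-m$. This proves (S5).

Suppose first that the $\alpha_i$ are all equal. Then $u_i=b_iu_1$ for distinct $b_i>0$. The derivatives $b_iu_1'/(1+b_iu_1)$ are linearly independent, because $u_1$ is nonconstant and the rational functions $b_i/(1+b_ix)$ have distinct poles. Hence $K=r_{\mathbb R}(\beta)\le k+1$.

Otherwise, (S3) and (S5) applied to $\alpha$ give $K\le d+k$. Let $w_i$ be the image of $\alpha_i$ modulo the real span of $\beta$. There are two cases.

If the $w_i$ are all equal, then $r_{\mathbb R}(\alpha,\beta)\le k+2$. By (S3) and (S4), $2d-k-2\le d-1$. So $d\le k+1$ and $K\le2k+1$.

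If they are not all equal, we use

$$r_{\mathbb R}(\alpha,\beta)=r_{\mathbb R}(\beta)+r_{\mathbb R}(w),\qquad r_{\mathbb Q}(\alpha,\beta)\ge r_{\mathbb Q}(\beta)+r_{\mathbb Q}(w).$$

By (S3)–(S5),

$$
d-1\ge\delta(\alpha,\beta)\ge\delta(\beta)+\delta(w)\ge(d-k-1)+(K-k-1).
$$

Again $K\le2k+1$. ∎

**Completion of the proof.** Given $q,\tilde q\in\mathbb R^K$ and $K\times k$ matrices $a,\tilde a$, put

$$A_i(c)=q_i+c_0+\sum_ja_{ij}c_j,\qquad B_i(\tilde c)=\tilde q_i+\tilde c_0+\sum_j\tilde a_{ij}\tilde c_j.$$

Let $S$ be the set of $(c,\tilde c,\rho)\in\mathbb R^{2k+3}$ satisfying

$$
\rho>1,\qquad \prod_{i<l}(A_i-A_l)^2>0,\qquad \operatorname{expit}A_i=\rho\operatorname{expit}B_i\quad(1\le i\le K). \tag{S6}
$$

Say that $a$ *admits a crossing* if, for some $q,\tilde q,\tilde a$, the closure of $S$ contains a point with $\rho=1$.

In that case, (F1) gives an analytic curve that starts at this point and lies in $S$ for $0<t<\varepsilon$. Along the curve, (S6) yields functions

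$$
u_i=\frac{\rho e^{-A_i}}{\rho-1},\qquad 1+u_i=\frac{e^{-B_i}}{\rho-1}. \tag{S7}
$$

The $u_i$ are positive and distinct, and satisfy (S1) on $(0,\varepsilon)$. They tend to infinity as $t\downarrow0$, so they are nonconstant. By Lemma 2, a crossing requires $K\le9^k$. It requires $K\le2k+1$ if the entries of $a$ are algebraically independent.

The $(2k+2)\times k$ matrices that admit a crossing form a set definable in $(\mathbb R,+,\cdot,<,\exp)$. This set is empty if $k=0$. In general it has empty interior, since matrices with algebraically independent entries are dense. Let $\mathcal N_k$ be its closure, which is null by (F5).

Finally, suppose that the true law is not identified. Take $y_n$ from Lemma 1. Under (a) use the given $z_i$, and under (b) use those supplied by Lemma 1 with $K=9^k+1$. Form $S$ from the two laws at these instrument values. The points $(h(y_n),\tilde h(y_n),\rho(y_n))$ lie in $S$ and converge to a point with $\rho=1$. Thus $\{a_j(z_i)\}$ admits a crossing, which is impossible under either condition. ∎

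## Proof of Result 3.2

**Necessity.** If (ii) fails, then $\pi$ is free of $z$ on a nonempty relatively open set $O\subset\mathcal Y$. By (C), $O$ contains two distinct points. Choose disjoint closed balls about them whose intersections with $\mathcal Y$ lie in $O$. Choose continuous $\gamma_1,\gamma_2\ge0$ supported in the respective balls, with $\int\gamma_l\,dF=1$.

For small $\varepsilon>0$, the formulas

$$\rho=1+\varepsilon(\gamma_1-\gamma_2),\qquad d\tilde F=\rho\,dF,\qquad\tilde\pi=\pi/\rho$$

define a different law, with $0<\tilde\pi<1$ and the same observed data law. The difference $G^{-1}(\tilde\pi)-G^{-1}(\pi)$ is a continuous function of $y$ alone, so the new law is in the model. If $Y$ is integrable, the mean changes, because the vectors $\int y\gamma_l\,dF$ lie in disjoint balls.

**Sufficiency.** Assume (ii), and suppose that a different law has the same observed data law. Both laws belong to some $\mathcal M_k(G)$.

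*Step 1: reduction to analytic functions.* Apply Lemma 1 with $K=2$. Put $x(z)=(q(z),a(z),\tilde q(z),\tilde a(z))$. Write the two predictors in (2.1) as polynomials $A(c,x)$ and $B(\tilde c,x)$, evaluated at $c=h(y)$, $\tilde c=\tilde h(y)$ and $x=x(z)$. Let $\Gamma$ be the image under $x(\cdot)$ of a path from $z_1$ to $z_2$. It is compact and connected.

Consider the equations

$$
G\{A(c,x)\}=\rho\,G\{B(\tilde c,x)\} \tag{S8}
$$

in $(c,\tilde c,\rho)$, indexed by $x\in\Gamma$. Each of the five functions $G$ is analytic on $\mathbb R$. By compactness of $\Gamma$, these equations extend holomorphically to a common neighborhood of any real point. By (F2), their solution set is locally defined by finitely many analytic equations.

Add the conditions $\rho>1$ and $A(c,x(z_1))\ne A(c,x(z_2))$. Lemma 1 and (F1) give a curve $(c(t),\tilde c(t),\rho(t))$, analytic near $[-\varepsilon,\varepsilon]$, with $\rho(0)=1$, that satisfies all these conditions for $0<t\le\varepsilon$. By analyticity, (S8) holds for $|t|\le\varepsilon$ and $x\in\Gamma$. Fix $t_1\in(0,\varepsilon)$.

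Let $T$ be the set of all $x$ satisfying (S8) along this curve for $|t|\le\varepsilon$. It contains $\Gamma$ and, by the same argument, is locally defined by finitely many analytic equations. The function $A(c(t_1),\cdot)$ is nonconstant on the connected set $\Gamma$. Hence some $x_*\in\Gamma$ is a limit of points of $T$ at which this function differs from its value at $x_*$. By (F1), there is an analytic curve $x(w)$ in $T$, defined on an open interval $J$, along which it is nonconstant.

Write $A(t,w)$ and $B(t,w)$ for the resulting predictors on $(-\varepsilon,\varepsilon)\times J$. They satisfy

$$
G(A)=\rho(t)G(B),\qquad A(0,\cdot)=B(0,\cdot),\qquad\rho(t_1)>1=\rho(0). \tag{S9}
$$

Both $A(t_1,\cdot)$ and $B(t_1,\cdot)$ are nonconstant.

*Step 2: a consequence of Ax's theorem.* The finite sums $\sum_l g_l(t)\tilde g_l(w)$, with complex-valued analytic factors, form an integral domain. Its fraction field $\mathcal F$ contains $A$, $B$ and $\rho$, and is closed under partial differentiation. We claim:

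> If $H$ is analytic, $H(0,\cdot)=0$, and both $H$ and $e^H$ belong to $\mathcal F$, then $H$ depends only on $t$.

Represent $H$ and $e^H$ as fractions. The finitely many factors depending on $t$ generate a field of finite transcendence degree over $\mathbb C$. For $w$ outside a countable set, neither denominator vanishes identically in $t$, so this field contains $H(\cdot,w)$ and $e^{H(\cdot,w)}$. By (F3), these functions $H(\cdot,w)$ span a finite-dimensional rational vector space, which is countable. For each $t$, the continuous function $H(t,\cdot)$ therefore has countable range on the interval $J$. It is constant, as claimed.

*Step 3: differentiation.* Let $\lambda=G'/G$, and let subscripts denote partial derivatives. From (S9),

$$\lambda(A)A_w=\lambda(B)B_w,\qquad\lambda(A)A_t-\lambda(B)B_t=\rho'/\rho.$$

Consequently,

$$\lambda(A)(A_tB_w-A_wB_t)=(\rho'/\rho)B_w.$$

The right side is not identically zero. Thus $\lambda(A)\in\mathcal F$, and then $\lambda(B)\in\mathcal F$. For $\psi=G''/G'$ we obtain

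$$\psi(A)=\lambda(A)+\frac{\partial_w\{\lambda(A)\}}{\lambda(A)A_w}\in\mathcal F,$$

and likewise $\psi(B)\in\mathcal F$.

*Step 4: the five links.* For the logit, complementary log-log and log-log links, $\psi(v)$ equals

$$\frac{1-e^v}{1+e^v},\qquad 1-e^v,\qquad e^{-v}-1,$$

respectively. Hence $e^A,e^B\in\mathcal F$. By Step 2, $A-B$ depends only on $t$.

For the probit link, put $H=(B^2-A^2)/2$. Differentiating (S9) in $w$ gives $e^H=\rho B_w/A_w\in\mathcal F$. By Step 2, $H$ depends only on $t$, and $A_w=\rho e^{-H}B_w$.

In these four cases, $A(t_1,w)=\kappa B(t_1,w)+\tau$ for constants $\kappa>0$ and $\tau$. So $G(\kappa v+\tau)=\rho(t_1)G(v)$ on an interval, and by analyticity on all of $\mathbb R$. Letting $v\to\infty$ gives $\rho(t_1)=1$, contrary to (S9).

For the Cauchy link, $G'$ is rational. Thus $G(A)=G'(A)/\lambda(A)\in\mathcal F$, and likewise $G(B)\in\mathcal F$. It follows that $H=2\mathrm i(\arctan A-\arctan B)$ belongs to $\mathcal F$, as does

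$$e^H=\frac{(1+\mathrm iA)(1-\mathrm iB)}{(1-\mathrm iA)(1+\mathrm iB)}.$$

By Step 2, $G(A)-G(B)=(\rho-1)G(B)$ depends only on $t$. This is impossible, since $B(t_1,\cdot)$ is nonconstant. ∎

## Proof of Result 3.3

Suppose that a different law has the same observed data law. As in Lemma 1, $\rho=d\tilde F/dF$ exists, and $\pi=\rho\tilde\pi$ for almost every $y$ and all $z_i$. The set $\{\rho>1\}$ has positive probability.

Let $\Lambda$ be the image of $F$, restricted to this set, under $y\mapsto(h(y),\tilde h(y),\rho(y))$. Choose $(c^*,\tilde c^*,\rho^*)$ in the support of $\Lambda$. Since the log odds ratios have no atoms, $\Lambda$ is concentrated on the subset of the set $S$ in (S6) where

$$A_i(c)-A_l(c)\ne A_i(c^*)-A_l(c^*)\quad\text{for all }i\ne l.$$

The chosen point lies in the closure of this subset. By (F1), there is an analytic curve in $S$ along which every $A_i-A_l$ is nonconstant.

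All ratios of the functions $u_i$ in (S7) are then nonconstant. So the $u_i$ are distinct, and at most one is constant. Applying Lemma 2 to $K-1$ nonconstant ones gives $K-1\le9^k$, and $K-1\le2k+1$ under algebraic independence. Either hypothesis is contradicted. ∎

## Proofs of Examples 2 and 3

In both examples, $F$ is uniform on $[-1,1]$, $d\tilde F=(1+\varepsilon y)\,dF$, and $Q$ is uniform. The two means are $0$ and $\varepsilon/3$. It suffices to construct scores of the form (2.1) with $\pi=(1+\varepsilon y)\tilde\pi$.

**Proof of Example 2.** Let $V$ be the column space of $[\mathbf1\ a]$. Its codimension in $\mathbb R^K$ is at most $k$. Hence there is a space $\tilde V\ni\mathbf1$, of dimension at most $k+1$, with $V+\tilde V=\mathbb R^K$.

Fix distinct $q_1,\dots,q_K$. The map

$$(v,\tilde v)\longmapsto\{\log\operatorname{expit}(q_i+v_i)-\log\operatorname{expit}(q_i+\tilde v_i)\}_{i\le K}$$

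on $V\times\tilde V$ vanishes at the origin. Its derivative there is an invertible diagonal matrix applied to $v-\tilde v$, and so is surjective.

By the implicit function theorem, for small $\varepsilon>0$ there are smooth functions $v(y)\in V$ and $\tilde v(y)\in\tilde V$, uniformly close to zero, whose image is $\log(1+\varepsilon y)\mathbf1$. Take

$$\pi(y,i)=\operatorname{expit}\{q_i+v_i(y)\},\qquad\tilde\pi(y,i)=\operatorname{expit}\{q_i+\tilde v_i(y)\}.$$

Both have the form (2.1), and the $\pi(y,i)$ are distinct when $\varepsilon$ is small. ∎

**Proof of Example 3.** Let $z=(i,j)$, with $0\le i\le k$ and $k+1\le j\le2k+1$. For $0<\varepsilon<1/(2k+1)$, define

$$
\frac{1-\pi}{\pi}=\frac{1+i\varepsilon y}{(j-i)(1+\varepsilon y)},\qquad
\frac{1-\tilde\pi}{\tilde\pi}=\frac{1+j\varepsilon y}{j-i}.
$$

Direct calculation gives $1/\tilde\pi=(1+\varepsilon y)/\pi$. The interaction in $\operatorname{logit}\pi$ depends on $z$ only through $i$, and that in $\operatorname{logit}\tilde\pi$ only through $j$. Each index takes $k+1$ values, so each interaction can be written with $k$ indicator factors.

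The $(k+1)^2$ affine functions $(1+i\varepsilon y)/(j-i)$ are distinct. Their values are therefore distinct at all but finitely many $y$. ∎

## Proof of Proposition 1

The sets $\Theta_m$ increase with $m$, and are compact in the uniform norm by the Arzelà–Ascoli theorem. Let the true pair be $\theta_0=(f_0,\pi_0)\in\Theta_{m_0}$.

The random function $U(\theta_0;\cdot)$ has mean zero and $L^2$ norm at most one. In the expansion of $E\{D_n(\theta_0)^4\}$, only terms with paired indices survive, so this expectation is at most $3/n^2$. Hence

$$P\{D_n(\theta_0)>n^{-1/5}\}\le3n^{-6/5}.$$

By the Borel–Cantelli lemma, almost surely $\hat m\le m_0$ and $D_n(\hat\theta)\le n^{-1/5}$ for all large $n$.

Let $D(\theta)$ be the $L^2$ norm of $E\{U(\theta;\cdot)\}$. The strong law in Hilbert space gives $D_n(\theta)\to D(\theta)$ almost surely for each $\theta$. Both functions are 1-Lipschitz in $f\pi$ for the uniform norm. The convergence is therefore almost surely uniform on $\Theta_{m_0}$, and every limit point $\theta=(f,\pi)$ of $\hat\theta$ has $D(\theta)=0$.

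By right continuity of distribution functions, $\theta$ and $\theta_0$, combined with the true law of $W$, give the same observed data law. They do so conditionally on $X=x$ for almost every $x$. Identification gives $f(\cdot\mid x)=f_0(\cdot\mid x)$ for these $x$, and continuity extends this to the support of $X$.

Thus $\hat f\to f_0$ uniformly over $y\in[0,1]$ and $x$ in that support. The conclusion follows from the strong law applied to $\int_0^1yf_0(y\mid X)\,dy$. ∎
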